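# LoShaDL: Near-Optimal Distributed Learning with Local Training and Partially Shared Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem solved by LoCoDL involves two kinds of data: private datasets, each held by one client, and a public dataset, held by all. We ask what a dataset held by *some* of the clients is worth.

We introduce LoShaDL, which minimizes smooth strongly convex functions with condition number $\kappa$ in $\mathcal O((1+\lambda\sqrt\kappa)\log\epsilon^{-1})$ rounds, where $\lambda$ is the second singular value of the normalized client–dataset matrix. The data are arbitrary, and methods based on Hessian similarity only give $\sqrt{\lambda\kappa}$. With unbiased compression, LoShaDL has the complexity of LoCoDL with $\kappa$ replaced by $1+\lambda^2\kappa$, up to a logarithm.

We also prove a lower bound for every sharing pattern, against linear-span algorithms with unlimited local computation. It matches $\lambda\sqrt\kappa$, up to a factor $\log\kappa$, on all symmetric patterns and on optimal expanders. Thus $r$ well-placed copies of every dataset divide the number of rounds by $\sqrt r$, and no placement that keeps the data distributed does significantly better. The hard functions are necessarily non-quadratic.

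## 1 Introduction

In distributed learning, a round of communication usually costs far more than a local gradient step. **Local Training (LT)** trades the former for the latter, and **Communication Compression (CC)** shortens the messages. LoCoDL (Condat et al., 2025) combines the two to minimize $\frac1n\sum_i f_i+g$, where $f_i$ is private to Client $i$ and $g$ is known to all clients. One reading of $g$ proposed there is the loss on a shared dataset. This paper studies the range between these two extremes.

### 1.1 Problem and Motivation

We consider
$$\min_{x\in\mathbb R^d} f(x):=\sum_{j=1}^m\pi_jf_j(x),\tag{1}$$
where the $\pi_j>0$ sum to one and $f_j$ is the loss on Dataset $j$. Client $i\in[n]$ can use the functions indexed by a nonempty set $H_i\subset[m]$, and $\bigcup_iH_i=[m]$. We call $(H_i)_{i=1}^n$ the **sharing pattern**. In a round, the clients upload messages to a server, which broadcasts a reply.

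**Assumption 1.1.** Every $f_j$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu\le L$.

We write $\kappa:=L/\mu$, denote the solution by $x^\star$, and set $\Delta(x):=f(x)-f(x^\star)$. The pattern is fixed first, and the functions can then be chosen adversarially. The model covers the following situations.

- *Private and public data.* The problem of LoCoDL, divided by two, has $H_i=\{i,n+1\}$ and $f_{n+1}=g$.
- *Replication.* Every dataset is stored on $r$ machines, as is common for fault tolerance, and the placement is a design choice.
- *Large overlaps.* In the extreme case, Client $i$ holds everything except $f_i$. This is the number-on-forehead model (Chandra et al., 1983).

As with $g$, we take the sharing as given and do not charge for setting it up.

### 1.2 State of the Art

**Private data.** Without sharing, $\Omega(\sqrt\kappa\log\epsilon^{-1})$ rounds are necessary in a linear-span model, even with unlimited LT (Arjevani & Shamir, 2015). Accelerated gradient descent (Nesterov, 2004) and Scaffnew (Mishchenko et al., 2022) attain this bound. The factor $\sqrt\kappa$ is also present in the compressed methods ADIANA (see He et al., 2023), LoCoDL and BiCoLoR (Condat et al., 2026).

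**Similar data.** If the local Hessians differ from their mean by $\delta$, then $\mathcal O((1+\sqrt{\delta/\mu})\log\epsilon^{-1})$ rounds suffice (Kovalev et al., 2022; Jiang et al., 2024). The term $\sqrt{\delta/\mu}$ is optimal if nothing else is known (Arjevani & Shamir, 2015). Sharing yields $\delta=\lambda L$ in mean square, with $\lambda$ defined below. To our knowledge, the resulting $\sqrt{\lambda\kappa}$ is the best available guarantee in our setting.

**Randomly allocated data.** The closest work is that of Lee et al. (2017). They give each machine $s$ random functions plus extra independent samples, and obtain $\tilde{\mathcal O}(1+\sqrt{\kappa/s})$ rounds, with a lower bound for that random allocation. The allocation must be independent of the functions. Moreover, every stochastic step uses up a stored sample, so the total storage limits $\kappa$ and $\epsilon$. Statistical preconditioning (Hendrikx et al., 2020) also relies on random data.

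**Coded computation.** Gradient coding replicates datasets in blocks or cyclic windows (Tandon et al., 2017), or along expanders (Raviv et al., 2018). Its aim is to tolerate stragglers within a round.

### 1.3 Two Constants of a Sharing Pattern

A *weight matrix* is a nonnegative $W\in\mathbb R^{n\times m}$ with $W_{ij}=0$ for $j\notin H_i$, $\sum_jW_{ij}=1$ and $\frac1n\sum_iW_{ij}=\pi_j$. Our upper bounds assume that one is given. Client $i$ can then form $F_i:=\sum_jW_{ij}f_j$, and $f=\frac1n\sum_iF_i$. We let $\lambda\in[0,1]$ be the smallest number such that, for all vectors $a_j$,
$$\frac1n\sum_{i=1}^n\Big\|\sum_jW_{ij}a_j-\sum_j\pi_ja_j\Big\|^2\le\lambda^2\sum_j\pi_j\|a_j\|^2.\tag{2}$$
It is the second singular value of the matrix $(W_{ij}/\sqrt{n\pi_j})$. For uniform $\pi$, picking a random client sparsifies the family of datasets without bias, and $\lambda^2$ is the constant $\omega_{\rm av}$ of Condat et al. (2025) for this sparsification.

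The second constant measures how far a single client can be kept from the global mean:
$$\sigma:=\max\Big\{\min_{i\in[n]}\operatorname{dist}\big(0,\operatorname{aff}\{v_j:j\in H_i\}\big)\ :\ v_j\in\mathbb R^m,\ \|v_j\|\le1,\ \sum_j\pi_jv_j=0\Big\},\tag{3}$$
where aff denotes the affine hull. The maximum exists by upper semicontinuity, and allowing other Euclidean spaces does not change it. Related programs appear in worst-case mean estimation (Chen et al., 2020). Since $\sum_jW_{ij}v_j$ lies in the $i$-th hull, (2) gives $\sigma\le\lambda$.

### 1.4 Challenge and Contributions

Our question is: *how many rounds does a fixed sharing pattern save on arbitrary data, and which pattern saves the most?*

We show that the leading factor lies between $\sigma\sqrt\kappa/\log\kappa$ and $\lambda\sqrt\kappa$. The two constants are equal on symmetric patterns, and both are of order $1/\sqrt r$ on optimal expanders of degree $r$. A single placement serves all functions, condition numbers and accuracies.

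**Table 1.** Leading factor in the number of rounds without compression, for $\lambda\sqrt\kappa\ge1$. The factor $\log\epsilon^{-1}$ is omitted.

| | Any pattern | Expander, $r$ copies | Number-on-forehead |
|---|---|---|---|
| Scaffnew, LoCoDL, ADIANA | $\sqrt\kappa$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Jiang et al. (2024), with $\delta=\lambda L$ | $\sqrt{\lambda\kappa}$ | $\sqrt\kappa/r^{1/4}$ | $\sqrt{\kappa/n}$ |
| **LoShaDL** | $\lambda\sqrt\kappa$ | $\sqrt{\kappa/r}$ | $\sqrt\kappa/n$ |
| **Lower bound**, up to $\log\kappa$ | $\sigma\sqrt\kappa$ | $\sqrt{\kappa/r}$ | $\sqrt\kappa/n$ |

## 2 Proposed Algorithm LoShaDL

### 2.1 Principle: A Weak Penalty Enforces Consensus

Suppose that the clients keep different models $z_i$, tied to a common anchor $y$ by a penalty $\frac\rho2\|z_i-y\|^2$. Dataset $j$ is fitted by several clients, so by convexity it is also fitted by a weighted average of their models. By the transpose of (2), these averages are less dispersed than the models themselves, by a factor $\lambda$. This suggests that a penalty of order $\lambda^2L$ can do the work of a penalty of order $L$.

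Lemma A.1 makes this precise: minimizing a surrogate with condition number $\mathcal O(1+\lambda^2\kappa)$ divides the true objective gap by a constant. The surrogate is built from known parts, namely the gradient correction of DANE (Shamir et al., 2014) and the Moreau envelopes used in personalized learning (Dinh et al., 2020). What is new is how small $\rho$ can be.

### 2.2 Description of LoShaDL

> **Algorithm 1: LoShaDL**
>
> **Input:** $x^0\in\mathbb R^d$ and $\rho:=\mu+32\lambda^2L$. For stages $\tau=0,1,\dots$:
>
> 1. Compute and broadcast $c:=\mathrm{Avg}_i\big(\nabla F_i(x^\tau)\big)$.
> 2. Client $i$ defines $G_i(z):=F_i(z)+\langle c-\nabla F_i(x^\tau),z\rangle$ and $M_i(y):=\min_z\{G_i(z)+\frac\rho2\|z-y\|^2\}$, with minimizer $z_i(y)$.
> 3. Run an inner solver on $M:=\frac1n\sum_iM_i$, starting from $x^\tau$. Let $y$ be its output.
> 4. Compute and broadcast $x^{\tau+1}:=\mathrm{Avg}_i\big(z_i(y)\big)$.

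Any upper bound on $\lambda$ can be used in its place. As a Moreau envelope, $M_i$ is $\rho$-smooth and strongly convex with modulus $\mu\rho/(\mu+\rho)\ge\mu/2$, and $\nabla M_i(y)=\rho(y-z_i(y))$.

LT consists in computing $z_i(y)$, which we assume is done exactly. This local problem has condition number at most $1+1/(32\lambda^2)$, regardless of $\kappa$.

**Without CC**, $\mathrm{Avg}$ is the exact mean. The inner solver is Nesterov's method, run for $N:=\lceil4\sqrt{2\rho/\mu}\rceil$ steps.

**With CC**, we use the same compressors as LoCoDL. They are unbiased, are independent across rounds, and satisfy $\mathbb E\|\mathcal C_i(a)-a\|^2\le\omega\|a\|^2$ and $\mathbb E\|\frac1n\sum_i(\mathcal C_i(a_i)-a_i)\|^2\le\frac{\omega_{\rm av}}n\sum_i\|a_i\|^2$.

The routine $\mathrm{Avg}_i(a_i)$ then performs $R:=\lceil(1+\omega)\ln(2200\kappa)\rceil$ rounds of the DIANA update (Mishchenko et al., 2019)
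$$h_i\leftarrow h_i+\mathcal C_i(a_i-h_i)/(1+\omega),$$
and returns the mean of the $h_i$. In Step 1, $h_i$ starts from its value after Step 1 of the previous stage, or from zero if $\tau=0$. In Step 4, it starts from $y$. The inner solver is LoCoDL with public function $g:=\frac\mu8\|\cdot-x^\tau\|^2$ and private functions $M_i-g$. Its parameters are given in Appendix A.

## 3 Convergence and Complexity of LoShaDL

**Theorem 3.1 (linear convergence).** *Under Assumption 1.1, LoShaDL without CC satisfies $\Delta(x^\tau)\le4^{-\tau}\Delta(x^0)$. A stage takes $N+2$ rounds, in each of which a client uploads one vector. Hence $\Delta(x^\tau)\le\epsilon\Delta(x^0)$ is reached in*
$$\mathcal O\big((1+\lambda\sqrt\kappa)\log\epsilon^{-1}\big)\ \text{rounds}.$$

**Theorem 3.2 (compression).** *Let $\Theta:=(1+\omega)(1+\omega_{\rm av})$. Under Assumption 1.1, LoShaDL with CC satisfies*
$$\mathbb E\Delta(x^\tau)\le2^{-\tau}\Big(\Delta(x^0)+\frac1{nL}\sum_i\|\nabla F_i(x^0)\|^2\Big),$$
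*and a stage takes $\mathcal O\big((\lambda\sqrt{\Theta\kappa}+\Theta)\log(2\kappa\Theta)\big)$ rounds in expectation.*

For comparison, LoCoDL applied directly needs $\mathcal O(\sqrt{\Theta\kappa}+\Theta)$ rounds per constant factor of accuracy.

### 3.1 A Lower Bound for Every Pattern

In a **linear-span algorithm**, the memory of each machine is a subspace of $\mathbb R^d$, initially $\{0\}$. Between rounds, Client $i$ can enlarge its memory any number of times by $\nabla h(x)$ or $\operatorname{prox}_h(x)$, where $x$ is in its memory and $h$ is a nonnegative combination of the $f_j$, $j\in H_i$. A round can replace every memory by the sum of all memories. Neither LT nor the message size is limited. LoShaDL without CC, started at zero, belongs to this class.

**Theorem 3.3 (lower bound).** *Consider any pattern with $\sigma>0$, any $L\ge2\mu>0$ and any integer $t\ge0$. There are a dimension $d$ and functions satisfying Assumption 1.1 such that every $x$ computed by a linear-span algorithm with at most $t$ rounds satisfies*
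$$\|x-x^\star\|^2\ge\frac12\exp\Big(-\frac{14(t+1)\log_2(128\kappa)}{\sigma\sqrt\kappa}\Big)\|x^\star\|^2>0.$$
*In particular, for $\epsilon\le1/(4\kappa^2)$, guaranteeing $\Delta(x)\le\epsilon\Delta(0)$ requires*
$$t+1\ge\frac{\sigma\sqrt\kappa\,\ln\epsilon^{-1}}{28\log_2(128\kappa)}.$$

### 3.2 Optimal Placement of the Data

A pattern is *symmetric* if $\pi$ is uniform and the relabelings of clients and datasets that preserve the pattern act transitively on the pairs $(i,j)$ with $j\in H_i$. Points and lines of a projective plane are one example.

**Proposition 3.4.**

*(a) If every dataset has at most $r$ holders and $\sum_{j\in H_i}\pi_j\le\frac12$ for all $i$, then $\sigma\ge1/\sqrt{8r}$.*

*(b) Let $m=n$, let $\pi$ be uniform, and let $r\ge3$. There is a pattern with $i\in H_i$, $|H_i|\le r$ and at most $r$ holders per dataset, which has a weight matrix with $\lambda\le2/\sqrt r$.*

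*(c) For a symmetric pattern, with $W_{ij}=1/|H_i|$ on $H_i$, we have $\sigma=\lambda$.*

*(d) Let $m=n$ and let $\pi$ be uniform. If each $H_i$ is a cyclic interval of length at most $n/4$, then $\sigma\ge1/12$.*

**Corollary 3.5.** *Consider $n$ equally weighted datasets, $n$ clients and $3\le r\le\min(\kappa,n/2)$. With at most $r$ copies per dataset, suitably placed,*
$$\mathcal O\big(\sqrt{\kappa/r}\,\log\epsilon^{-1}\big)$$
*rounds suffice. As $\epsilon\to0$, no linear-span algorithm improves on this by more than a factor $\mathcal O(\log\kappa)$, for any placement with at most $r$ copies in which no client holds more than half of the data.*

Part (a) does not depend on $m$, so cutting the data into many small pieces does not evade the lower bound. Two further consequences follow.

1. **Placement matters.** By (d), the block and cyclic placements of gradient coding still need $\tilde\Omega(\sqrt\kappa)$ rounds, even with $n/4$ copies.
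2. **Large overlaps help more.** If $\pi$ is uniform and the $H_i$ are all the $s$-subsets of $[m]$, the variance formula for sampling without replacement gives $\sigma^2=\lambda^2=\frac{m-s}{s(m-1)}$. In the number-on-forehead model, $\lambda=1/(n-1)$, so the optimal factor is $\sqrt\kappa/n$, up to $\log\kappa$, when $\kappa\ge n^2$.

### 3.3 The Quadratic Case

Quadratics are the worst case for private data. With sharing, they can be polynomially easier.

**Proposition 3.6.** *Suppose that any $s$ datasets are held together by some client and that the $f_j$ are quadratic. Then a linear-span algorithm solves (1) in $\mathcal O((1+\sqrt\kappa/s)\log\epsilon^{-1})$ rounds.*

Take all $s$-subsets of $[2s]$ and $\kappa=s^2$. Quadratics need $\mathcal O(\log\epsilon^{-1})$ rounds, whereas Theorem 3.3 gives $\tilde\Omega(\kappa^{1/4}\log\epsilon^{-1})$ for general functions. So no quadratic construction can prove that theorem.

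## 4 Conclusion

Partial sharing lowers the condition number that matters for communication from $\kappa$ to $\lambda^2\kappa$. This is essentially the best possible on expanders and on symmetric patterns.

Our analysis assumes exact local solves, and the lower bound concerns linear-span algorithms in high dimension. It remains open whether the factor $\log\kappa$ can be removed, what the complexity is for irregular patterns with $\sigma\ll\lambda$, and what the optimal joint dependence on $\omega$ and $r$ is.

# Appendix

## A Proofs of Theorems 3.1 and 3.2

Smoothness and convexity give $\sum_j\pi_j\|\nabla f_j(x)-\nabla f_j(x^\star)\|^2\le2L\Delta(x)$ (Johnson & Zhang, 2013). Hence, for all $x$ and $x'$,
$$\sum_j\pi_j\|\nabla f_j(x)-\nabla f_j(x')\|^2\le4L\big(\Delta(x)+\Delta(x')\big).\tag{4}$$
Fix a stage. Write $x:=x^\tau$, $\zeta:=c-\nabla f(x)$ and $M^\star:=\min M$, so that $\frac1n\sum_iG_i=f+\langle\zeta,\cdot\rangle$.

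**Lemma A.1.** *For every $y$, with $\bar z:=\frac1n\sum_iz_i(y)$ and $D(y):=\frac1n\sum_i\|z_i(y)-y\|^2$,*
$$\tfrac34\Delta(\bar z)+\tfrac\rho4D(y)\le M(y)-M^\star+\tfrac18\Delta(x)+\tfrac4\mu\|\zeta\|^2.\tag{5}$$
*Moreover,*
$$M(x)-M^\star\le\tfrac54\Delta(x)+\tfrac8\mu\|\zeta\|^2.\tag{6}$$

*Proof.* Let $b_i:=\nabla F_i(\bar z)-\nabla F_i(x)$, with mean $\bar b$, so that $\nabla G_i(\bar z)=b_i+c$. We use convexity of $G_i$ and $\sum_i(z_i-\bar z)=0$, then Young's inequality and $\frac1n\sum_i\|z_i-\bar z\|^2\le D(y)$:
$$\begin{aligned}M(y)&\ge f(\bar z)+\langle\zeta,\bar z\rangle+\frac1n\sum_i\langle b_i-\bar b,z_i-\bar z\rangle+\frac\rho2D(y)\\&\ge f(\bar z)+\langle\zeta,\bar z\rangle-\frac1{\rho n}\sum_i\|b_i-\bar b\|^2+\frac\rho4D(y).\end{aligned}$$
By (2), (4) and $\rho\ge32\lambda^2L$, the subtracted term is at most $\frac18(\Delta(\bar z)+\Delta(x))$. Strong convexity gives, for every $w$,
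$$|\langle\zeta,w-x^\star\rangle|\le\tfrac4\mu\|\zeta\|^2+\tfrac\mu{16}\|w-x^\star\|^2\le\tfrac4\mu\|\zeta\|^2+\tfrac18\Delta(w).$$
With $K:=f(x^\star)+\langle\zeta,x^\star\rangle$, we obtain
$$M(y)-K\ge\tfrac34\Delta(\bar z)+\tfrac\rho4D(y)-\tfrac18\Delta(x)-\tfrac4\mu\|\zeta\|^2.\tag{7}$$
Since $M_i\le G_i$, we have $M^\star\le M(x^\star)\le K$, and (5) follows.

Likewise, $M(x)\le f(x)+\langle\zeta,x\rangle\le K+\frac98\Delta(x)+\frac4\mu\|\zeta\|^2$. Inequality (7) gives $M^\star\ge K-\frac18\Delta(x)-\frac4\mu\|\zeta\|^2$. Subtracting proves (6). ∎

**Proof of Theorem 3.1.** Here $\zeta=0$. For a $\rho$-smooth and $\frac\mu2$-strongly convex function, $N$ steps of Nesterov's method multiply the objective gap by at most $2(1-\sqrt{\mu/(2\rho)})^N$ (Nesterov, 2004, Section 2.2). This factor is at most $2e^{-4}<1/20$. So (6) gives $M(y)-M^\star\le\Delta(x)/16$, and (5) gives $\Delta(\bar z)\le\Delta(x)/4$. ∎

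**Proof of Theorem 3.2.** Expectations below are conditional on the history up to the end of Step 1. Let $y^\star$ minimize $M$ and let $E:=\Delta(x)+\|\zeta\|^2/\mu$. From (6), and from (5) at $y^\star$,
$$\|x-y^\star\|^2\le32E/\mu,\qquad\frac1n\sum_i\|\nabla M_i(y^\star)\|^2=\rho^2D(y^\star)\le16\rho E.\tag{8}$$

*Inner solver.* The functions $M_i-g$ and $g$ are $\rho$-smooth and $\frac\mu4$-strongly convex. Put $\hat\kappa:=4\rho/\mu$ and $Z:=\max(\hat\kappa,\Theta)$. Run LoCoDL with stepsize $\gamma=1/\rho$, its two other stepsizes equal to $1/(1+\omega_{\rm av})$, and communication probability $p=\sqrt{\Theta/Z}$. Start all models at $x$ and all dual variables at zero. Theorem 3.1 of Condat et al. (2025) gives, after $t$ iterations,
$$\rho\,\mathbb E\|y^t-y^\star\|^2\le\Big(1-\frac1{2Z}\Big)^t\Big[2\rho\|x-y^\star\|^2+\frac{2Z}\rho\Big(\frac1n\sum_i\|\nabla(M_i-g)(y^\star)\|^2+\|\nabla g(y^\star)\|^2\Big)\Big].$$
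By (8), $\|\nabla g(y^\star)\|^2\le2\mu E$, and the bracket is at most $16\hat\kappa E+76ZE\le92ZE$. We take $t:=\lceil2Z\ln(800Z)\rceil$. Smoothness of $M$ yields $\mathbb EM(y)-M^\star\le E/16$, and (5) becomes
$$\mathbb E\big[\tfrac34\Delta(\bar z)+\tfrac\rho4D(y)\big]\le\tfrac3{16}\Delta(x)+\tfrac{65}{16\mu}\|\zeta\|^2.\tag{9}$$

*Averaging errors.* One update of $h_i$ multiplies $\mathbb E\|a_i-h_i\|^2$ by at most $\omega/(1+\omega)$. So $R$ updates multiply it by at most $\eta:=1/(2200\kappa)$.

Let $S^\tau:=\frac1n\sum_i\|h_i-\nabla F_i(x^\tau)\|^2$ at the end of Step 1, and let $\Psi^\tau:=\Delta(x^\tau)+24S^\tau/\mu$. Note that $\|\zeta\|^2\le S^\tau$. Smoothness and $\|\nabla f(\bar z)\|^2\le2L\Delta(\bar z)$ give
$$\Delta(x^{\tau+1})\le\tfrac32\Delta(\bar z)+\tfrac32L\|x^{\tau+1}-\bar z\|^2.$$
We have $\mathbb E\|x^{\tau+1}-\bar z\|^2\le\eta\,\mathbb ED(y)$ and $3L\eta\le\rho$. Thus (9) implies $\mathbb E\Delta(x^{\tau+1})\le\frac38\Psi^\tau$. By Jensen's inequality and (4),
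$$\tfrac{24}\mu\mathbb ES^{\tau+1}\le\tfrac{24\eta}\mu\Big(2S^\tau+8L\big(\Delta(x^\tau)+\mathbb E\Delta(x^{\tau+1})\big)\Big)\le\eta(2+264\kappa)\Psi^\tau\le\tfrac18\Psi^\tau.$$
Hence $\mathbb E\Psi^{\tau+1}\le\Psi^\tau/2$. The unconditional expectation of $\Psi^0$ is at most $\Delta(x^0)+\frac{24\eta}{\mu n}\sum_i\|\nabla F_i(x^0)\|^2$, and $24\eta/\mu\le1/L$. This proves the rate.

A stage uses $pt+2R$ rounds in expectation. The stated cost follows from $pZ=\max(\sqrt{\Theta\hat\kappa},\Theta)$ and $\hat\kappa=4+128\lambda^2\kappa$. ∎

## B Proof of Theorem 3.3

The average of our functions contains Nesterov's chain. We cut the chain into blocks. Within a block, a tensor product makes the vectors available to a single client less and less correlated with the solution. Between blocks, a convex *gate* ignores poorly correlated vectors. Hiding a function behind a maximum is an idea from the wall function of Bubeck et al. (2019).

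### B.1 The gate

Let $\psi(u):=u^2+\frac14$ for $|u|\le\frac12$, and $\psi(u):=|u|$ otherwise. For $\alpha,\beta\ge0$, define
$$\operatorname{smax}(\alpha,\beta):=\frac{\alpha+\beta}2\Big(1+\psi\Big(\frac{\alpha-\beta}{\alpha+\beta}\Big)\Big),\qquad\operatorname{smax}(0,0):=0.$$
This equals $\max(\alpha,\beta)$ whenever one argument is at least three times the other.

**Lemma B.1.** *For linear maps $A$ and $A'$, the function $\Gamma(x):=\operatorname{smax}(\|Ax\|^2,\|A'x\|^2)$ is convex and $C^1$. Along any line with direction $w$, it is piecewise $C^2$, with second derivative at most $11(\|Aw\|^2+\|A'w\|^2)$.*

*Proof.* As a perspective of a convex $C^1$ function, smax is convex, and it is $C^1$ off the origin. Put $u:=(\alpha-\beta)/(\alpha+\beta)$. For $|u|<\frac12$, its partial derivatives are $\frac58\pm u-\frac{u^2}2\in[0,1]$. Elsewhere they are $0$ or $1$. So smax is nondecreasing in each argument, and $\Gamma$ is convex. Its gradient extends continuously by zero where $Ax=0$ and $A'x=0$.

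Along a line, the terms containing $\ddot\alpha$ and $\ddot\beta$ contribute at most $2(\|Aw\|^2+\|A'w\|^2)$. The remaining term vanishes for $|u|>\frac12$. For $|u|<\frac12$, it equals
$$\frac{\big((1-u)\dot\alpha-(1+u)\dot\beta\big)^2}{\alpha+\beta}\le\frac{9\big(\sqrt\alpha\|Aw\|+\sqrt\beta\|A'w\|\big)^2}{\alpha+\beta}\le9\big(\|Aw\|^2+\|A'w\|^2\big).\qquad∎$$

### B.2 The functions

Take vectors $v_j$ attaining (3). In $\mathcal V:=\mathbb R\oplus\mathbb R^m$, set
$$e:=(1,0),\qquad\phi_j:=(\sigma,v_j),\qquad U_i:=\operatorname{span}\{\phi_j:j\in H_i\}.$$
By (3), $\|\sum_{j\in H_i}w_jv_j\|\ge\sigma|\sum_{j\in H_i}w_j|$ for all real $w_j$. So the projection of $e$ onto $U_i$ has squared norm at most $\frac12$. The projector onto $U_i^{\otimes k}$ is the $k$-th tensor power of the projector onto $U_i$, and therefore
$$\langle e^{\otimes k},w\rangle^2\le2^{-k}\|w\|^2\quad\text{for all }w\in U_i^{\otimes k}.\tag{10}$$

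Let $k:=\lceil\log_2(32\kappa)\rceil$, $B:=2(t+1)$ and $a:=(L-\mu)/48$. Define $q\in(0,1)$ by
$$\frac{(1-q)^2}q=\frac\mu{2a\sigma^2}=\frac{24}{\sigma^2(\kappa-1)}.\tag{11}$$
Since $\kappa\ge2$ and $\sigma\le1$,
$$\ln\frac1q\le\frac{1-q}{\sqrt q}\le\frac7{\sigma\sqrt\kappa},\qquad(1-q)^2\ge\frac1{2\kappa}\ge16\cdot2^{-k}.\tag{12}$$
The second bound is immediate if $q<\frac12$, and follows from (11) otherwise.

The variable $x$ has components $x_{b,l}\in\mathcal V^{\otimes l}$, for blocks $b\in[B]$ and levels $l=0,\dots,k$. In particular, $x_{b,0}$ is a scalar. Let $I\otimes\phi^\top$ denote contraction of the last tensor factor with $\phi$. Define
$$Q_{j,b}(x):=\sum_{l=1}^k\big\|(I\otimes\phi_j^\top)x_{b,l}-\sigma x_{b,l-1}\big\|^2,$$
$$\alpha_b(x):=\big(\langle e^{\otimes k},x_{b,k}\rangle-x_{b+1,0}\big)^2,\qquad\beta_b(x):=4\cdot2^{-k}\|x_{b,k}\|^2,$$
and, with $c_0:=\mu+2a\sigma^2(1-q)$,
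$$f_j(x):=\frac\mu2\|x\|^2-c_0x_{1,0}+a\Big[\sum_{b=1}^BQ_{j,b}(x)+\sigma^2\sum_{b=1}^{B-1}\operatorname{smax}\big(\alpha_b(x),\beta_b(x)\big)+\sigma^2(1-q)\|x_{B,k}\|^2\Big].$$

The bracket is convex and $C^1$. In a unit direction, its three parts have second derivatives bounded as follows:

- the first by $12$, since $\|\phi_j\|^2\le2$ and $\sigma\le1$;
- the second by $33$, by Lemma B.1 and because different gates use disjoint variables;
- the third by $2$.

The total is below $48$, so Assumption 1.1 holds.

### B.3 The solution

Number the levels consecutively by $\nu:=(b-1)(k+1)+l$. We claim that $x^\star_{b,l}=q^\nu e^{\otimes l}$.

At this point, $\alpha_b=(1-q)^2\|x_{b,k}\|^2\ge4\beta_b>0$ by (12). So every gate equals $\alpha_b$ in a neighborhood. Since $\sum_j\pi_jv_j=0$,
$$\sum_j\pi_jQ_{j,b}(x)=\sum_{l=1}^k\Big(\sigma^2\big\|(I\otimes e^\top)x_{b,l}-x_{b,l-1}\big\|^2+\sum_j\pi_j\big\|(I\otimes(0,v_j)^\top)x_{b,l}\big\|^2\Big).$$
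The last sum and its gradient vanish at the claimed point. Thus the component of $\nabla f$ at any level $\nu\ge1$, including the final one, is
$$\big(\mu q^\nu+2a\sigma^2(2q^\nu-q^{\nu-1}-q^{\nu+1})\big)e^{\otimes l},$$
which is zero by (11). At $\nu=0$, it is $\mu+2a\sigma^2(1-q)-c_0=0$. This proves the claim.

### B.4 One block per round

Let $\mathcal X_b$ be the space of vectors supported on the first $b$ blocks, with $\mathcal X_0=\{0\}$. For $0\le b\le t$, define
$$\mathcal X_{b,i}:=\{x\in\mathcal X_{b+1}:x_{b+1,l}\in U_i^{\otimes l}\text{ for all }l\},\qquad U_i^{\otimes0}:=\mathbb R.$$
We check, term by term, that $\nabla f_j(x)\in\mathcal X_{b,i}$ whenever $j\in H_i$ and $x\in\mathcal X_{b,i}$.

- The term $\frac\mu2\|x\|^2$ has gradient $\mu x$.
- The linear term, and the blocks and gates with index at most $b$, involve only $\mathcal X_b$ and the scalar $x_{b+1,0}$.
- In $Q_{j,b+1}$, the $l$-th residual $w$ lies in $U_i^{\otimes(l-1)}$. It contributes $2w\otimes\phi_j$ at level $l$ and $-2\sigma w$ at level $l-1$.
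- For gate $b+1$, we have $x_{b+2,0}=0$, so (10) gives $\alpha_{b+1}\le\beta_{b+1}/4$. Its gradient is that of $\beta_{b+1}$, a multiple of $x_{b+1,k}$. This also holds when $x_{b+1,k}=0$.
- All later terms have zero gradient.

If a subspace is invariant under $\nabla h$ for a smooth convex $h$, it is also invariant under $\operatorname{prox}_h$. Indeed, at the minimizer of the proximal objective over the subspace, the gradient both belongs to the subspace and is orthogonal to it.

So if all memories lie in $\mathcal X_b$ after round $b$, then Client $i$ stays in $\mathcal X_{b,i}\subset\mathcal X_{b+1}$ until the next round. By induction, everything computed with at most $t$ rounds lies in $\mathcal X_{t+1}$.

Let $\theta:=q^{2(t+1)(k+1)}$. The last $t+1$ blocks carry the fraction $\theta/(1+\theta)\ge\theta/2$ of $\|x^\star\|^2$. The first claim of the theorem now follows from (12) and $k+1\le\log_2(128\kappa)$.

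For the second claim, use $\Delta(x)/\Delta(0)\ge\|x-x^\star\|^2/(\kappa\|x^\star\|^2)$, and note that $\ln\frac1{2\kappa\epsilon}\ge\frac12\ln\epsilon^{-1}$ when $\epsilon\le1/(4\kappa^2)$. ∎

## C Proofs of Propositions 3.4 and 3.6

**Proof of Proposition 3.4.** If $u_1,\dots,u_m$ have nonnegative entries and norm at most $1$, and $\bar u:=\sum_j\pi_ju_j$, then the vectors $v_j:=(u_j-\bar u)/\sqrt2$ are feasible in (3). We use this in (a) and (d).

(a) Let $u_j\in\mathbb R^n$ be the indicator vector of the holders of Dataset $j$, divided by $\sqrt r$. For every $j\in H_i$, the $i$-th coordinate of $v_j$ equals
$$\frac{1-\sum_{j'\in H_i}\pi_{j'}}{\sqrt{2r}}\ge\frac1{\sqrt{8r}}.$$
This coordinate keeps the same value on the affine hull.

(b) By Marcus et al. (2018, Theorem 1.1), for every $n$ and $r\ge3$ there are $n\times n$ permutation matrices $P_1,\dots,P_r$ whose sum has second singular value at most $2\sqrt{r-1}$. Relabel the clients so that $P_1$ is the identity. Take $W:=\frac1r\sum_lP_l$, and let $H_i$ be the support of its $i$-th row.

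(c) By transitivity, $W$ is a weight matrix. Since $\sigma\le\lambda$, we may assume $\lambda>0$. Let $\Pi$ be the orthogonal projector onto the top eigenspace of $W^\top W$ restricted to zero-mean vectors. It commutes with the relabelings, so its columns all have the same norm. Let $v_j$ be these columns, normalized. They sum to zero.

Put $w_i:=\sum_jW_{ij}v_j$. Equality holds in (2) for the $v_j$, so $\frac1n\sum_i\|w_i\|^2=\lambda^2$. By transitivity, $\langle w_i,v_j\rangle$ takes a single value over all pairs with $j\in H_i$. Averaging over $j\in H_i$ shows that this value is $\|w_i\|^2$ for every $i$, hence it is $\lambda^2$. So the $i$-th affine hull lies in the hyperplane $\{v:\langle w_i,v\rangle=\lambda^2\}$, which is at distance $\lambda$ from the origin.

(d) Split the cycle into four arcs, each of length at least $\lfloor n/4\rfloor\ge n/8$. Let $u_j\in\mathbb R^4$ indicate the arc containing $j$. Each $H_i$ misses some arc. The corresponding coordinate of $v_j$ is constant over $j\in H_i$, with absolute value at least $1/(8\sqrt2)>1/12$. ∎

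**Proof of Proposition 3.6.** We use the low-degree argument of Håstad & Goldmann (1991). Write $\nabla f_j(x)=A_jx-b_j$. The state of Nesterov's method with constant coefficients is a pair $(x,x')$.

After $s$ steps, each component of the state is a linear combination, with known coefficients, of vectors of the forms
$$A_{j_1}\cdots A_{j_l}x,\qquad A_{j_1}\cdots A_{j_l}x',\qquad A_{j_1}\cdots A_{j_{l-1}}b_{j_l},\qquad l\le s.$$
Each of these involves at most $s$ datasets. Assign it to one client that holds them all; this client can compute it from gradients. Every client uploads its two weighted sums, and the server adds them and broadcasts the new state.

One round therefore simulates $s$ steps, and $\mathcal O(\sqrt\kappa\log\epsilon^{-1})$ steps suffice. ∎
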